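# Passivity Preserving $\mathcal H_2$ Pseudo-Optimal Reduction of DAEs at Twice the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a system of differential-algebraic equations (DAEs), $\mathcal H_2$ pseudo-optimal reduction yields the best model with $q$ prescribed poles and input directions. This model is stable, but it need not inherit passivity. We show that, for an asymptotically stable passive DAE, the prescribed data can be extended by at most $q$ states such that the extended subspace contains a passive model with at most $101$ times the pseudo-optimal error. The constant is independent of the system, the data and the number $m$ of ports. The order $2q$ is sharp: for every $q$, no constant is possible at order $2q-1$. At order $O(q\log^2(2m))$, there is a passive model whose error does not exceed the pseudo-optimal error. All orders refer to the strictly proper part, and the polynomial part is kept exactly. These are existence results, and the passive models need not interpolate.

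## 1 Introduction

DAE models of electrical networks and mechanical structures are often passive. Their reduced models should be passive as well, since coupling a merely stable model to a passive load can produce an unstable system. This raises the question of how much accuracy, or how many additional states, passivity costs.

Building on work of Wolf [20] and Panzer [14], Seiwald, Castagnotto, Stykel and Lohmann [19] developed $\mathcal H_2$ pseudo-optimal reduction for DAEs. Their rational Krylov algorithm PORK returns the global minimizer of the $\mathcal H_2$ error among all models with $q$ given poles and input directions. It guarantees stability, but not passivity.

Passivity can be preserved by port-Hamiltonian interpolation [2, 8] or by optimizing over a port-Hamiltonian parametrization [11]. Breiten and Unger [4] reduce a spectral factor of the Popov function. Their $\mathcal H_2$ bound involves the error of this factor and the $\mathcal H_\infty$ norms of the full and reduced factors. Passivity can also be restored after reduction, either with fixed poles [7, 13] or, as Knockaert [10] proposed, by applying a rational approximation of the ramp function to the Popov function. The approaches of [4] and [10] are closest to ours. To our knowledge, none of these works bounds the passive error by a system-independent multiple of the unconstrained error.

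In this contribution, we strengthen the conclusion of [19] from stability to passivity for asymptotically stable passive DAEs, and we determine exactly which order is needed to do so with bounded loss. Order $2q$ suffices for the factor $101$, whereas the loss at order $2q-1$ is unbounded. No strict passivity is assumed, and neither the order nor the constant depends on the number $m$ of ports. At order $O(q\log^2(2m))$ there is no loss at all. The same statements hold relative to the globally best model of order $q$. The additional poles come from a fixed point theorem, and we do not claim an efficient algorithm for finding them.

Section 2 collects fundamentals, and Section 3 recalls pseudo-optimality and introduces extended subspaces. Section 4 derives a rational approximation theorem in two norms. It is used in Section 5 to prove the main result, whose sharpness is shown there as well. Section 6 removes the loss in accuracy.

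## 2 Fundamentals of Passive DAEs

Consider a real system
$$E\dot x=Ax+Bu,\qquad y=Cx+Du \tag{1}$$
with $m$ inputs and $m$ outputs. We assume that $\lambda E-A$ is regular and that its finite eigenvalues have negative real part. The transfer function is written as $G+P$, with $G$ strictly proper and $P$ polynomial.

We call (1) *passive* if $G+P$ is positive real. By a classical criterion [1], this holds if and only if $P(s)=D_0+sD_1$ with $D_1=D_1^T\succeq0$ and $\Phi_G\succeq0$ on the imaginary axis. Here
$$\Phi_Z=Z+Z^*+D_0+D_0^T$$
is the *Popov function*. Passivity of (1) is assumed throughout, so $D_0+D_0^T\succeq0$. A reduced model with finite $\mathcal H_2$ error has the form $Z+P$ with $Z$ strictly proper. Its *order* is the McMillan degree of $Z$.

Unless stated otherwise, functions are $m\times m$ matrix functions on $i\mathbb R$, and $X^*$ is the pointwise adjoint. We put
$$\operatorname{Re}X=\tfrac12(X+X^*),\qquad \operatorname{Im}X=\tfrac1{2i}(X-X^*),\qquad |X|=(X^*X)^{1/2},$$
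$$\langle X,Y\rangle=\frac1{2\pi}\int\operatorname{tr}(XY^*)\,d\omega,\qquad \|X\|_p^p=\frac1{2\pi}\int\operatorname{tr}|X|^p\,d\omega .$$
Then $\|XY\|_2\le\|X\|_4\|Y\|_4$ and $\|X\|_4^2=\|X^*X\|_2=\|XX^*\|_2$. A Hermitian $X$ has positive and negative parts, $X=X_+-X_-$.

The Hardy spaces of the right and left half-planes are $\mathcal H_p$ and $\mathcal H_p^-$; their elements need not be rational. The orthogonal projections of $\mathcal L_2$ onto $\mathcal H_2$ and $\mathcal H_2^-$ are $\Pi_+$ and $\Pi_-$. For Hermitian $X\in\mathcal L_2$,
$$\Pi_-X=(\Pi_+X)^*,\qquad \|\Pi_\pm X\|_2=\|X\|_2/\sqrt2 . \tag{2}$$

A function is *real* if $X(s)=\overline{X(\bar s)}$. Averaging $X(s)$ and $\overline{X(\bar s)}$ is called *symmetrization*. It does not increase the norm and at most doubles the degree. We define
$$\mathcal R_k=\{Z\in\mathcal H_2\text{ real rational of degree}\le k\},\qquad \mathcal P=\{Z\in\mathcal H_2\text{ real}:\Phi_Z\succeq0\}.$$
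The set $\mathcal P$ is closed and convex, and $Z+P$ is passive for every rational $Z\in\mathcal P$.

In the Frobenius norm, the positive semidefinite matrix nearest to a Hermitian matrix is its positive part. By (2), the projection of a real $Z\in\mathcal H_2$ onto $\mathcal P$ and its distance to $\mathcal P$ are therefore
$$\widehat Z=Z+\Pi_+\big((\Phi_Z)_-\big),\qquad d(Z)=\|(\Phi_Z)_-\|_2/\sqrt2 . \tag{3}$$
In general, $\widehat Z$ is not rational.

We use the following standard facts, see [3, 16, 17].

**(F1)** Let $X$ be bounded and either rational or in $\mathcal L_2$. The Hankel operator $x\mapsto\Pi_-(Xx)$ on $\mathcal H_2(\mathbb C^m)$ has rank at most $k$ if and only if the antistable part of $X$ is rational of degree at most $k$.

**(F2)** Let $\mathcal M\subset\mathcal H_2(\mathbb C^m)$ be a closed subspace of codimension $k$ that is invariant under multiplication by scalar $\mathcal H_\infty$ functions. Then $\mathcal M^\perp=\{C'(sI-A')^{-1}v:v\in\mathbb C^k\}$ for an observable pair $(C',A')$ with $A'$ Hurwitz.

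**(F3)** If $X\in\mathcal H_\infty^-+\mathcal H_2^-$ and $A'$ is Hurwitz, then $\Pi_+\big(XC'(sI-A')^{-1}B'\big)=C''(sI-A')^{-1}B'$ for some constant $C''$.

**(F4)** A bounded, uniformly positive definite $g$ factors as $g=W^*W$ with $W^{\pm1}\in\mathcal H_\infty$. The normalization $W(1)\succ0$ makes $W$ unique, and hence real if $g$ is real.

**(F5)** For bounded $X$, the Toeplitz operator $T_Xx=\Pi_+(Xx)$ is invertible if $\operatorname{Re}X$ is uniformly positive definite. It is Fredholm if $X$ is continuous and invertible on $i\mathbb R\cup\{\infty\}$.

## 3 Pseudo-Optimality and Extended Subspaces

Let $S\in\mathbb R^{q\times q}$ and $R\in\mathbb R^{m\times q}$, $q\ge1$, be interpolation data such that $A_r=-S^T$ is Hurwitz and $(A_r,B_r)$ is controllable, where $B_r=R^T$. Put
$$\mathcal G=\mathcal G(A_r,B_r)=\{C'(sI-A_r)^{-1}B_r:C'\in\mathbb R^{m\times q}\}.$$
The *$\mathcal H_2$ pseudo-optimum* $G_r$ is the orthogonal projection of $G$ onto $\mathcal G$. Its error is denoted by $\varepsilon=\|G-G_r\|_2$.

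**Theorem 1** ([19, Theorem 8 and Algorithm 1]). *Let $S$ have distinct eigenvalues $\sigma_i$ with tangential directions $r_i$. Then $G_r$ is the unique element of $\mathcal G$ with $G_r(\sigma_i)r_i=G(\sigma_i)r_i$ for all $i$, and PORK computes it.*

Our results do not require distinct eigenvalues. Let $\Gamma\succ0$ solve $A_r\Gamma+\Gamma A_r^T+B_rB_r^T=0$, and let
$$\Theta(s)=I-B_r^T\Gamma^{-1}(sI-A_r)^{-1}B_r$$
be the all-pass factor of cumulative reduction [14, 19]. On the imaginary axis, the Lyapunov equation gives
$$(sI-A_r)^{-1}B_r\,\Theta^*=\Gamma(sI+A_r^T)^{-1}\Gamma^{-1}B_r. \tag{4}$$
Thus $\Theta\Theta^*=I$, and $Z\Theta^*\in\mathcal H_2^-$ for all $Z\in\mathcal G$.

**Definition 1.** An *extension* of $\mathcal G$ is a subspace $\mathcal G_e=\mathcal G(A_e,B_e)$ with
$$A_e=\begin{bmatrix}A_r&0\\-B_1B_r^T\Gamma^{-1}&A_1\end{bmatrix},\qquad B_e=\begin{bmatrix}B_r\\B_1\end{bmatrix},$$
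where $A_1,B_1$ are real and $A_1$ is Hurwitz of size at most $q$. The *passive pseudo-optimum* in $\mathcal G_e$ is the minimizer of $\|G-Z\|_2$ over $Z\in\mathcal G_e\cap\mathcal P$.

This minimizer exists and is unique, since the feasible set is closed, convex and contains $0$. The union of all extensions is
$$\mathcal C=\{Z_0+Z_1\Theta:Z_0\in\mathcal G,\ Z_1\in\mathcal R_q\}\subset\mathcal R_{2q}.$$
The next lemma will allow us to assume $D_0+D_0^T\succ0$.

**Lemma 1.** *Let $\mathcal S$ be $\mathcal C$ or $\mathcal R_k$, let $X\in\mathcal H_2$, and let $\rho\ge0$. Suppose that for each $\eta>0$ there is $Z_\eta\in\mathcal S$ with $\Phi_{Z_\eta}+\eta I\succeq0$ and $\|X-Z_\eta\|_2\le\rho$. Then $\|X-Z\|_2\le\rho$ for some $Z\in\mathcal S\cap\mathcal P$.*

*Proof.* The map
$$Z\mapsto\frac{\sqrt2}{1-z}\,Z\Big(\frac{1+z}{1-z}\Big) \tag{5}$$
is unitary onto the Hardy space of the disc. The degree of $Z$ is the rank of the block Hankel matrix formed by all Taylor coefficients of its image. These coefficients are weakly continuous, so $\mathcal R_k$ is weakly closed. So is $\mathcal C$, because $Z_1=\Pi_+(Z\Theta^*)$ by (4).

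Take a weak limit of a subsequence of the $Z_\eta$ as $\eta\to0$. It satisfies the norm bound and each constraint $\Phi_Z+\eta I\succeq0$, since these define closed convex sets. ∎

## 4 Rational Approximation in Two Norms

Perturbing a spectral factor $V$ by $Y$ changes $V^*V$ by $V^*Y+Y^*V+Y^*Y$. The linear terms are measured by a weighted $\mathcal L_2$ norm and the quadratic term by the $\mathcal L_4$ norm. In this section, we control both with a single function of low degree. The first lemma uses the classical squaring argument of M. Riesz.

**Lemma 2.** *Every $X\in\mathcal L_2\cap\mathcal L_4$ satisfies $\|\Pi_+X\|_4\le\sqrt2\,\|X\|_4$.*

*Proof.* By the scalar Riesz theorem, $a=\Pi_+X$ and $b=\Pi_-X$ lie in $\mathcal L_4$. Hence $b^*a\in\mathcal H_2$, and $\Pi_-(a^*a)=\Pi_-(X^*a)$. By (2),
$$\|a\|_4^2=\sqrt2\,\|\Pi_-(X^*a)\|_2\le\sqrt2\,\|X\|_4\|a\|_4 .\qquad∎$$

For $t>0$, let $\mathcal W_t$ be the convex set of real $H\in\mathcal H_2\cap\mathcal H_\infty$ with
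$$\pm\operatorname{Im}H\preceq2\operatorname{Re}H,\qquad\|\operatorname{Re}H\|_2\le2t .$$
Such functions satisfy $\operatorname{Re}H\succeq0$ on the axis and, by the Poisson formula, in the right half-plane. Analytic weights with bounded argument go back to Helson and Szegő [9]. The following construction is a matrix form of the iteration of Rubio de Francia [18].

**Lemma 3.** *Every real $Y\in\mathcal L_4$ satisfies $\sup_{H\in\mathcal W_t}\langle\operatorname{Re}H,YY^*\rangle\ge t\|Y\|_4^2$.*

*Proof.* Assume $Y\ne0$. Put $\kappa_0=tYY^*/\|YY^*\|_2$ and $\kappa_{j+1}=|\operatorname{Im}(2\Pi_+\kappa_j)|$. These functions are real and positive semidefinite, and $\|\kappa_j\|_2=t$ by (2). The function $H_0=\sum_{j\ge0}2^{1-j}\Pi_+\kappa_j$ satisfies
$$\operatorname{Re}H_0=\sum_j2^{-j}\kappa_j\succeq\kappa_0,\qquad \pm\operatorname{Im}H_0\preceq\sum_j2^{-j}\kappa_{j+1}\preceq2\operatorname{Re}H_0,$$
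and $\|\operatorname{Re}H_0\|_2\le2t$. The shifts $H_0(\cdot+y)$, $y>0$, are bounded Poisson averages of $H_0$. They lie in $\mathcal W_t$ and converge to $H_0$ in $\mathcal H_2$ as $y\to0$. Finally, $\langle\kappa_0,YY^*\rangle=t\|Y\|_4^2$. ∎

**Theorem 2.** *Let $V$ be real, rational, proper and stable of degree at most $q$. Let $U\in\mathcal H_2\cap\mathcal L_4$ be real, and let $t,\eta>0$. Then there is $Y\in\mathcal R_q$ with*
$$\|V^*(U-Y)\|_2^2+t\|Y\|_4^2\le\|\Pi_+(V^*U)\|_2^2+10\,t\|U\|_4^2+\eta . \tag{6}$$

*Proof.* Fix $\tau>0$ with $\tau(1+5\|U\|_2^2)\le\eta$. Put $N(s)=V(s)V(-s)^T$, so that $N=VV^*$ on the axis. By (F1), the closed subspace
$$\mathcal X=\{x\in\mathcal H_2(\mathbb C^m):V^*x\in\mathcal H_2(\mathbb C^m)\}$$
has codimension at most $q$. It is invariant under scalar $\mathcal H_\infty$ multipliers.

*Step 1: An approximant for each weight.* For $H\in\mathcal W_t$, set $K=H+\tau I$ and $F=N+K$. Then $\operatorname{Re}F\succeq\tau I$. By the Lax–Milgram lemma, there is a unique $X$ with columns in $\mathcal X$ such that
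$$\langle U-X,FX'\rangle=0\quad\text{for all }X'\text{ with columns in }\mathcal X. \tag{7}$$
Uniqueness implies that $X$ is real. Put $Y_H=U-X$.

For $x\in\mathcal X$, we have $Fx=V(V^*x)+Kx\in\mathcal H_2$, and thus $Fx=T_Fx$. Since $T_F$ is invertible, $\mathcal M=F\mathcal X$ is closed and has codimension at most $q$. It is also invariant under scalar multipliers. The columns of $Y_H$ lie in $\mathcal M^\perp$, so (F2) gives $Y_H\in\mathcal R_q$.

*Step 2: A weighted estimate.* Write $Y=Y_H$, $\kappa=\operatorname{Re}K$ and $\|Y\|_\kappa=\|\kappa^{1/2}Y\|_2$. Taking $X'=X=U-Y$ in (7) and using $V^*X\in\mathcal H_2$ yields
$$\|V^*X\|_2^2+\|Y\|_\kappa^2=\operatorname{Re}\langle\Pi_+(V^*U),V^*X\rangle+\operatorname{Re}\langle Y,KU\rangle .$$
We have $K=\kappa^{1/2}(I+iJ)\kappa^{1/2}$ with $J$ Hermitian and $-2I\preceq J\preceq2I$. Hence $|\langle Y,KU\rangle|\le\sqrt5\,\|Y\|_\kappa\|U\|_\kappa$. Moreover, $\|U\|_\kappa^2\le2t\|U\|_4^2+\tau\|U\|_2^2$. The Cauchy–Schwarz inequality now gives
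$$\|V^*(U-Y)\|_2^2+\langle\operatorname{Re}H,YY^*\rangle+\tau\|Y\|_2^2\le\|\Pi_+(V^*U)\|_2^2+10t\|U\|_4^2+5\tau\|U\|_2^2. \tag{8}$$

*Step 3: Compactness.* Let $\lambda$ be an eigenvalue of the matrix $A'$ that (F2) assigns to $\mathcal M$, and put $\sigma=-\bar\lambda$. Then $v/(s-\lambda)\in\mathcal M^\perp$ for some unit vector $v$. This means that $v^*(Fx)(\sigma)=0$ for all $x\in\mathcal X$.

Fix a scalar finite Blaschke product $\beta$ with $\beta V^*\in\mathcal H_\infty$, and take $x=\beta v/(s+1)$. We find that either $\beta(\sigma)=0$ or $v^*F(\sigma)v=0$. In the second case, $\operatorname{Re}(v^*N(\sigma)v)\le-\tau$. But $N$ is continuous near $i\mathbb R\cup\{\infty\}$ and positive semidefinite on that set. Hence $\lambda$ lies in a compact subset $\Lambda$ of the open left half-plane that does not depend on $H$. We may assume $-1\in\Lambda$.

By (8), $\|Y_H\|_2\le M$ with $M$ independent of $H$. Let $\mathcal K$ consist of all real functions $a/b$ with $\|a/b\|_2\le M$, where $b$ is a monic scalar polynomial of degree $q$ with zeros in $\Lambda$ and $a$ is a matrix polynomial of degree less than $q$. Then $Y_H\in\mathcal K$ for all $H$.

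Since $|b(i\omega)|$ is uniformly comparable to $(1+|\omega|)^q$, the coefficients of $a$ are bounded, and $\mathcal K$ is compact in $\mathcal L_2\cap\mathcal L_4$. In particular, $\mathcal L_2$ convergence in $\mathcal K$ implies $\mathcal L_4$ convergence.

*Step 4: Choice of the weight.* We use the partition of unity argument of Browder [5]. By Lemma 3, the relatively open sets
$$\mathcal O_H=\{Y\in\mathcal K:\langle\operatorname{Re}H,YY^*\rangle>t\|Y\|_4^2-\tau\},\qquad H\in\mathcal W_t,$$
cover $\mathcal K$. Choose a finite subcover $\mathcal O_{H_1},\dots,\mathcal O_{H_\ell}$ and a subordinate partition of unity $\psi_1,\dots,\psi_\ell$. For $\alpha$ in the probability simplex, put $H(\alpha)=\sum_j\alpha_jH_j$.

Problem (7) is uniformly coercive, so $Y_{H(\alpha)}$ depends continuously on $\alpha$. By Brouwer's theorem, the map $\alpha\mapsto(\psi_j(Y_{H(\alpha)}))_j$ has a fixed point. There, $Y=Y_{H(\alpha)}$ lies in $\mathcal O_{H_j}$ whenever $\alpha_j>0$. Averaging gives
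$$\langle\operatorname{Re}H(\alpha),YY^*\rangle>t\|Y\|_4^2-\tau .$$
Inserting this into (8) proves (6). ∎

## 5 Passive $\mathcal H_2$ Pseudo-Optimal Reduction

### 5.1 Passivation in an Extended Subspace

We first show that the irrational projection (3) can be replaced by a model of order $2q$.

**Theorem 3.** *For every $Z\in\mathcal G$ there is $Z_p\in\mathcal C\cap\mathcal P$ with $\|Z_p-Z\|_2\le100\,d(Z)$. In particular, every $Z\in\mathcal R_k$ lies within $100\,d(Z)$ of an element of $\mathcal R_{2k}\cap\mathcal P$.*

*Proof.* The second statement follows from the first by taking a minimal realization of $Z$. Adding a positive multiple of $I$ to $D_0$ does not increase $d(Z)$. By Lemma 1, we may therefore assume $D_0+D_0^T\succ0$. We may also assume $d(Z)>0$. Put $f=\Phi_Z$.

*Step 1: A spectral factor.* For small $\mu>0$, define $g=\max(|f|,\mu I)$ by functional calculus, and put $w=g-f$ and $\nu=\|w\|_2$. Since $f(\infty)\succ0$, the function $w$ is supported in a fixed compact set, and it tends uniformly to $2f_-$ as $\mu\to0$. Fix $\mu$ such that $0<\nu\le2.001\|f_-\|_2$.

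The matrices $w$ and $g$ commute and satisfy $0\preceq w\preceq2g$. Hence $wg^{-1}w\preceq2w$. Factor $g=W^*W$ by (F4), and define the real functions
$$U=\Pi_+(W^{-*}w\Theta^*),\qquad V=W-U\Theta .$$
Lemma 2 gives
$$\|U\|_4^2\le2\|wg^{-1}w\|_2\le4\nu. \tag{9}$$

*Step 2: $V$ is rational.* From $W=W^{-*}(f+w)$ we obtain
$$V\Theta^*=W^{-*}f\Theta^*+\Pi_-(W^{-*}w\Theta^*).$$
By (4), $f\Theta^*\in\mathcal H_\infty^-$, so $X=V\Theta^*$ lies in $\mathcal H_\infty^-+\mathcal H_2^-$. Apply (F3) to $V=X+X(\Theta-I)$. For some $C'$, the function $V-C'(sI-A_r)^{-1}B_r$ then lies in $\mathcal H_\infty^-+\mathcal H_2^-$.

This function also lies in $\mathcal H_\infty+\mathcal H_2$. Its Poisson integral is both analytic and antianalytic, so it is constant. Since $V$ is real, we conclude that $V$ is a real constant plus an element of $\mathcal G$.

*Step 3: Approximation of $U$.* Put $\Delta=w-\Theta^*U^*U\Theta$. This is a difference of positive semidefinite functions, so (9) gives $\|\Delta\|_2^2\le\nu^2+16\nu^2$. Since $W^*\in\mathcal H_\infty^-$, we have $\Pi_+(W^*U)=\Pi_+(w\Theta^*)$. Therefore
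$$\Pi_+(V^*U)=\Pi_+(\Delta\Theta^*)=\Pi_+\big((\Pi_+\Delta)\Theta^*\big),$$
and (2) yields $\|\Pi_+(V^*U)\|_2^2\le\frac{17}2\nu^2$. Theorem 2 with $t=3\nu$ provides $Y\in\mathcal R_q$ such that $\rho=\|V^*(U-Y)\|_2$ satisfies
$$\rho^2+3\nu\|Y\|_4^2\le\tfrac{257}2\nu^2+\eta. \tag{10}$$

*Step 4: The passive model.* Put $L=V+Y\Theta$. Subtracting $f+w=(V+U\Theta)^*(V+U\Theta)$ from $L^*L$ gives
$$L^*L-f=\Delta-2\operatorname{Re}\big(V^*(U-Y)\Theta\big)+\Theta^*Y^*Y\Theta .$$
Using $2\rho\le3\nu+\rho^2/(3\nu)$ and (10), we obtain for sufficiently small $\eta$
$$\|L^*L-f\|_2\le\Big(\sqrt{17}+3+\frac{257}6\Big)\nu+\frac\eta{3\nu}\le49.96\,\nu\le100\|f_-\|_2. \tag{11}$$

Let $Z_p$ be the stable strictly proper part of the rational function $L^*L$. By (11), $L^*L$ and $f$ agree at infinity. Hence $\Phi_{Z_p}=L^*L\succeq0$.

A realization of $Y$ defines an extension $\mathcal G_e$ that contains $L-L(\infty)$. By (F3), it contains $Z_p$ as well. Finally, (2), (3) and (11) give $\|Z_p-Z\|_2\le100\,d(Z)$. ∎

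We can now state the main result.

**Theorem 4.** *Let the DAE (1) be asymptotically stable and passive. Let $G_r$ be its $\mathcal H_2$ pseudo-optimum for real data $(S,R)$ of order $q$ as in Section 3, with error $\varepsilon$. Then there is an extension $\mathcal G_e$, depending only on $S$, $R$, $G_r$ and $D_0$, whose passive pseudo-optimum $G_p$ satisfies*
$$\|G-G_p\|_2\le\varepsilon+100\,d(G_r)\le101\,\varepsilon .$$
*The model $G_p+P$ is real, asymptotically stable and passive, and its order is at most $2q$.*

*Proof.* Apply Theorem 3 to $Z=G_r$, and choose an extension containing $Z_p$. Then
$$\|G-G_p\|_2\le\|G-Z_p\|_2\le\varepsilon+100\,d(G_r).$$
Since $G\in\mathcal P$, we have $d(G_r)\le\varepsilon$. ∎

### 5.2 Sharpness of the Order

Not one of the $q$ additional states can be saved, even if all poles are free and the constant may depend on $q$ and $m$.

**Theorem 5.** *For all $q,m\ge1$ and $M>0$, there are an asymptotically stable passive system with $m$ ports and real data of order $q$ with pseudo-optimal error $\varepsilon>0$ such that*
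$$\|G-Z\|_2>M\varepsilon\quad\text{for all }Z\in\mathcal R_{2q-1}\cap\mathcal P .$$

*Proof.* It suffices to treat $m=1$. For larger $m$, we pad the example with zeros and consider the $(1,1)$ entry of $Z$.

Choose distinct real numbers $\omega_1,\dots,\omega_q$ that form a set symmetric about $0$, and put
$$f_0(\omega)=\prod_{j=1}^q\frac{(\omega-\omega_j)^2}{\omega^2+j^2}.$$
Then $f_0=1+2\operatorname{Re}Z_0$, where $Z_0=a_0/b_0$ is real and strictly proper, $b_0=\prod_j(s+j)$, and $a_0(-j)\ne0$. Thus $Z_0\in\mathcal G$ for $S=\operatorname{diag}(1,\dots,q)$ and $R=[1,\dots,1]$.

Choose $c\in(0,1)$ with $f_0(\omega)\ge c^2\min\{1,\min_j|\omega-\omega_j|^2\}$. For $0<\delta<c$, define
$$G_\delta=Z_0+(1+c^{-2})\sum_{j=1}^q\frac{\delta^3}{s+\delta-i\omega_j},\qquad P=D_0=\frac{1-\delta^2}2 .$$
The Popov function is
$$f_0(\omega)-\delta^2+2(1+c^{-2})\sum_j\frac{\delta^4}{\delta^2+(\omega-\omega_j)^2}.$$
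Wherever $f_0<\delta^2$, some $j$ satisfies $|\omega-\omega_j|<\delta/c$, and the corresponding term exceeds $\delta^2$. Hence the system is passive. Its pseudo-optimal error satisfies
$$0<\varepsilon\le\|G_\delta-Z_0\|_2=O(\delta^{5/2}).$$

Suppose the assertion fails for this family. Then there are passive models $Z_\delta=a_\delta/b_\delta$ with $\deg a_\delta<\deg b_\delta\le2q-1$ and $\|Z_\delta-Z_0\|_2=O(\delta^{5/2})$. Normalize the coefficient vector of $b_\delta$, and pass to a sequence $\delta\to0$ along which $b_\delta\to b\ne0$. The polynomial
$$a_\delta b_0-a_0b_\delta=(Z_\delta-Z_0)\,b_0b_\delta$$
has bounded degree, and its $\mathcal L_2$ norm on the segment $[0,i]$ is $O(\delta^{5/2})$. Its coefficients are therefore $O(\delta^{5/2})$.

Evaluating it at $s=-j$ shows that $b(-j)=0$ for $j=1,\dots,q$. So $b$ has at most $q-1$ further zeros, and $b(i\omega_j)\ne0$ for some $j$. It follows that $(Z_\delta-Z_0)(i\omega_j)=O(\delta^{5/2})$, and hence
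$$\Phi_{Z_\delta}(i\omega_j)=-\delta^2+O(\delta^{5/2})<0$$
for small $\delta$. This contradicts passivity. ∎

### 5.3 Properties of the Passive Pseudo-Optimum

**I. Consistency:** If $G_r+P$ is already passive, the trivial extension can be taken, and $G_p=G_r$. Otherwise, $G_p$ need not satisfy the interpolation conditions of Theorem 1.

**II. Convexity for a given extension:** Let $G_e$ be the unconstrained pseudo-optimum in $\mathcal G_e$. For $Z\in\mathcal G_e$, we have $\|G-Z\|_2^2=\|G-G_e\|_2^2+\|G_e-Z\|_2^2$. Thus $G_p$ results from $G_e$ by passivation with fixed poles, a convex problem of the type treated in [13]. By Theorem 5, applying such a step to $G_r$ itself can lose an arbitrarily large factor.

**III. Comparison with the global optimum:** Let $e_k$ and $e_k^{\rm pas}$ be the distances from $G$ to $\mathcal R_k$ and to $\mathcal R_k\cap\mathcal P$. Theorem 3 gives
$$e_{2q}\le e_{2q}^{\rm pas}\le101\,e_q .$$
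Since $e_q\le\varepsilon$, Theorem 5 shows that $e_{2q-1}^{\rm pas}/e_q$ is unbounded for every $q$.

## 6 Passive Reduction without Loss of Accuracy

We now remove the factor $101$ by allowing more states. In this section, $\lesssim$ denotes inequality up to an absolute constant.

### 6.1 Approximation of the Projection

As in [10], we approximate the ramp function, with poles clustered geometrically as in Newman's construction [12]. An analytic scaling makes the degree independent of the range of the Popov function.

**Lemma 4.** *Let $D_0+D_0^T\succ0$, $Z\in\mathcal R_k$ and $0<\delta\le\frac12$. Then there is a rational $Z_\delta\in\mathcal P$ of degree $\lesssim k\log^2(2m/\delta)$ with $\|Z_\delta-\widehat Z\|_2\le\delta\,d(Z)$.*

*Proof.* Assume $d(Z)>0$, and put $f=\Phi_Z$. The scalar function $v=\|f_-\|_{\rm op}^{3/2}$ is Lipschitz with compact support. For small $\eta>0$, let
$$h=\big(2\Pi_+v+\eta/(s+1)\big)^{2/3}.$$
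The bracket has positive real part, which exceeds $v$ on the axis. Thus $h\in\mathcal H_\infty$ is continuous on the extended axis, vanishes there only at infinity, and satisfies
$$|\arg h|\le\pi/3,\qquad|h|\ge\|f_-\|_{\rm op},\qquad\|h\|_2\lesssim d(Z).$$
The last bound is the Riesz theorem in $\mathcal L_{4/3}$.

Let $\partial\Omega$ be the positively oriented boundary of $\Omega=\{z:\operatorname{Re}z<0,\ |z|<3\}$. For an eigenvalue $\lambda$ of $f(i\omega)$, put $\zeta=\lambda/h(i\omega)$. If $\lambda>0$, then $|\arg\zeta|\le\pi/3$. If $\lambda<0$, then $|\arg(-\zeta)|\le\pi/3$ and $|\zeta|\le1$. In all cases, $|z-\zeta|\ge|z|/2$ on $\partial\Omega$, and
$$\max(-\lambda,0)=\frac h{2\pi i}\oint_{\partial\Omega}\frac z{\zeta-z}\,dz .$$

For $0<\vartheta<\frac12$, discard the part $|z|<\vartheta$ of the contour, which contributes $O(\vartheta)$ to the integral. Divide the rest into $O(\log(1/\vartheta))$ arcs, each contained in a disc $|z-z'|\le|z'|/20$ with $z'\in\partial\Omega$. On the larger disc $|z-z'|\le|z'|/4$, the integrand is analytic and bounded by $5$. By Hermite's formula, polynomial interpolation at $n$ distinct points of the arc has error $O(2^{-n})$ on the arc.

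Taking $n=\lceil\log_2(1/\vartheta)\rceil$ and integrating the interpolants gives $\ell\lesssim\log^2(1/\vartheta)$ nodes $z_j\in\partial\Omega\setminus\{0\}$ and weights $a_j$, all independent of $\zeta$. They satisfy
$$\|f_--X\|_2\lesssim\vartheta\sqrt m\,d(Z),\qquad X=\sum_{j=1}^\ell a_jh^2(f-z_jhI)^{-1}. \tag{12}$$

For $z\in\partial\Omega\setminus\{0\}$, the function $F_z=f-zhI$ is continuous and invertible on the extended axis. Hence $T_{F_z}$ is Fredholm, and its index is constant on this connected set. The index is zero because $\operatorname{Re}F_{-3}$ is uniformly positive definite.

By (F1), $\mathcal X=\{x\in\mathcal H_2(\mathbb C^m):fx\in\mathcal H_2(\mathbb C^m)\}$ has codimension at most $k$. On $\mathcal X$, the operator $T_{F_z}$ is multiplication by $F_z$ and is therefore injective. Consequently, $F_z\mathcal X$ has codimension at most $k$. The Hankel operator of $h^2F_z^{-1}$ vanishes on this subspace. By (F1), $\Pi_-X$ is rational of degree at most $\ell k$.

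Let $Z'$ be the sum of $Z$ and the symmetrization of $(\Pi_-X)^*$. Choose $\vartheta$ as a small absolute multiple of $\delta/\sqrt m$. Then (2), (3) and (12) give
$$d(Z')\le\|Z'-\widehat Z\|_2\le\delta\,d(Z)/101 .$$
Applying Theorem 3 to $Z'$ completes the proof. ∎

### 6.2 Correlation with Models of Low Order

For real $X\in\mathcal H_2$, put
$$\gamma_k(X)=\max\{\langle X,Z\rangle:Z\in\mathcal R_k,\ \|Z\|_2\le1\}.$$
The maximum exists because $\mathcal R_k$ is weakly closed.

We need the following case of Pekarskii's Bernstein inequality [15]. If $p$ is a scalar rational function of degree at most $k\ge1$ without poles in the closed unit disc, then
$$\int_{|z|<1}|p'(z)|\,(1-|z|)^{-1/2}\,dA(z)\lesssim\sqrt k\,\|p\|_2 , \tag{13}$$
where $dA$ is area measure. The discretization in the next proof follows the idea of Coifman and Rochberg [6].

**Lemma 5.** *For $k\ge q\ge1$, we have $\gamma_k(X)\lesssim m\sqrt{k/q}\;\gamma_{4q}(X)$.*

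*Proof.* Let $Z\in\mathcal R_k$. Let $x$ and $p$ be the images under (5) of corresponding entries of $X$ and $Z$. For $|a|<1$, put
$$k_a(z)=\frac{(1-|a|^2)^{3/2}}{(1-\bar az)^2},\qquad \xi(a)=\langle x,k_a\rangle,\qquad \varphi(a)=(1-|a|^2)^{3/2}\big(2p(a)+ap'(a)\big),$$
and let $d\mu=\pi^{-1}(1-|a|^2)^{-2}dA$. Expansion in power series and (13) give
$$\langle x,p\rangle=\int\xi\bar\varphi\,d\mu,\qquad\|\varphi\|_{L^2(\mu)}\lesssim\|p\|_2,\qquad\|\varphi\|_{L^1(\mu)}\lesssim\sqrt k\,\|p\|_2. \tag{14}$$

For $n\ge0$, divide the annulus $1-2^{-n}\le|a|<1-2^{-n-1}$ into $2^n$ equal sectors. Each resulting cell $Q$ has $\mu(Q)\lesssim1$. Let $a_Q$ maximize $|\xi|$ on $\overline Q$.

For every $y$ in the Hardy space, $\langle y,k_a\rangle=(1-|a|^2)^{3/2}(zy)'(a)$. The discs of radius $(1-|a_Q|)/2$ about the points $a_Q$ have bounded overlap. The mean value inequality on these discs yields $\sum_Q|\langle y,k_{a_Q}\rangle|^2\lesssim\|y\|_2^2$. By duality, $\|\sum_Qc_Qk_{a_Q}\|_2^2\lesssim\sum_Q|c_Q|^2$.

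Let $\mathcal Q$ consist of $q$ cells with the largest values $|\xi(a_Q)|$. The function $\sum_{Q\in\mathcal Q}\xi(a_Q)k_{a_Q}$ corresponds under (5) to a function of degree at most $2q$. We symmetrize the latter, place it in the chosen matrix entry, and test $X$ against it. This gives
$$\sum_{Q\in\mathcal Q}|\xi(a_Q)|^2\lesssim\gamma_{4q}(X)^2 .$$
In particular, $|\xi|\lesssim\gamma_{4q}(X)/\sqrt q$ outside these cells.

In (14), use the $L^2$ bound on the cells of $\mathcal Q$ and the $L^1$ bound elsewhere. We obtain $|\langle x,p\rangle|\lesssim\sqrt{k/q}\,\gamma_{4q}(X)\|p\|_2$. The norms of the $m^2$ entries of $Z$ sum to at most $m\|Z\|_2$, which proves the claim. ∎

### 6.3 The Error Bound

**Theorem 6.** *There is an absolute constant $C_0$ with the following property. Let the DAE (1) be asymptotically stable and passive with $m$ ports, and let $G_r\in\mathcal R_q$, $q\ge1$, be arbitrary, for instance a pseudo-optimum. Then there is a rational $G_p\in\mathcal P$ of degree at most $C_0\,q\log^2(2m)$ with*
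$$\|G-G_p\|_2\le\|G-G_r\|_2 .$$

*Proof.* By Lemma 1, we may assume $D_0+D_0^T\succ0$. Put $\varepsilon=\|G-G_r\|_2$ and $\gamma=\gamma_{4q}(G-G_r)$, and let $Y$ attain this maximum. Define $Z=G_r+\gamma Y\in\mathcal R_{5q}$, $X=G-Z$ and $d=d(Z)$. Then
$$\|X\|_2^2\le\varepsilon^2-\gamma^2,\qquad\gamma_{4q}(X)\le2\gamma,\qquad\langle X,\widehat Z-Z\rangle\ge d^2. \tag{15}$$
The last inequality holds because $G\in\mathcal P$ and $\widehat Z$ is the projection of $Z$ onto $\mathcal P$.

Let $0<\delta\le\frac14$ and $\delta_j=2^{-j}\delta$. Let $Z_j$ be the model of Lemma 4 for the accuracy $\delta_j$. Then $\widehat Z-Z_0=\sum_{j\ge0}(Z_{j+1}-Z_j)$. The $j$th term has norm at most $2\delta_jd$ and degree $\lesssim q\log^2(2m/\delta_j)$. Lemma 5 therefore gives
$$|\langle X,\widehat Z-Z_0\rangle|\lesssim m\gamma d\sum_j\delta_j\log(2m/\delta_j)\lesssim\gamma d\,m\delta\log(2m/\delta).$$
Choose $\delta=c/m^2$ with an absolute constant $c$ so small that the left-hand side is at most $\gamma d/2$. Then $G_p=Z_0$ has the stated degree, and (15) yields
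$$\begin{aligned}
\|G-G_p\|_2^2&=\|X\|_2^2-2\langle X,Z_0-Z\rangle+\|Z_0-Z\|_2^2\\
&\le\varepsilon^2-\gamma^2-2d^2+\gamma d+(1+\delta)^2d^2\\
&\le\varepsilon^2-(\gamma-d/2)^2\le\varepsilon^2 .\qquad∎
\end{aligned}$$

Unlike the extension in Theorem 4, the poles chosen here depend on the full model $G$.

## 7 Conclusions

For asymptotically stable passive DAEs, the pseudo-optimal error of order $q$ can be matched up to an absolute constant by a passive model of order $2q$, and no smaller order has this property. At order $O(q\log^2(2m))$, the error need not increase at all. It remains open how to compute the extension efficiently, what the best constant at order $2q$ is, and whether the logarithmic factor in Theorem 6 can be removed.
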